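# Noise dressing of isospectral factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of noise dressing predicts the mean spectral density of a sample correlation matrix from the eigenvalues of the model. We find how accurate such a prediction can be for $T$ independent Gaussian records of $N$ variables. Two explicit three factor models have identical eigenvalues, yet for $T\simeq 9N$ their mean numbers of sample eigenvalues in a certain interval differ by order $N^{1/3}$. For large $N$ with $(\log T)^3\le N\le T^2$, and above a small multiple of $N/T$, the best rule based on the eigenvalues has a worst case error of order $[N(1+N/T)]^{1/3}$ in the mean eigenvalue count. The Marchenko–Pastur equation attains this order.

---

Factor models are common null hypotheses for the correlations of many time series, such as stock returns or gene expression levels. They describe $N$ variables of unit variance by

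$$x_i(t)=\sum_{j=1}^K\gamma_i^{(j)}f_j(t)+\gamma_i^{(0)}\epsilon_i(t),\qquad t=1,\dots,T. \tag{1}$$

Throughout, all the $f_j(t)$ and $\epsilon_i(t)$ are independent standard Gaussian variables. Every correlation matrix $C$ arises in this way with $K\le N$. Let $X$ be the $N\times T$ data matrix and $D$ the diagonal part of $XX^\top/T$. The sample correlation matrix is $\hat C=D^{-1/2}XX^\top D^{-1/2}/T$, and $\hat n(\lambda)$ denotes the number of its eigenvalues above $\lambda>0$.

Lillo and Mantegna [1] proposed to compute the mean spectral density of $\hat C$ in two steps: find the eigenvalues of $C$, and then dress them by solving an equation for the resolvent. This letter determines the accuracy of their procedure and shows that no other choice of the second step improves its order.

We first recall the equation [2–4]. Let $\Sigma$ be positive semidefinite with eigenvalues $s_1,\dots,s_N$. For $\operatorname{Im}z>0$, the equation

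$$z=\Psi_\Sigma(g):=\frac1g+\frac1T\sum_{i=1}^N\frac{s_i}{1-gs_i} \tag{2}$$

has exactly one solution $g_\Sigma(z)$ in the lower half plane. This solution is the resolvent $\int(z-x)^{-1}d\nu_\Sigma(x)$ of a compactly supported probability measure on $[0,\infty)$ with mean $\operatorname{tr}\Sigma/T$ [2,3]. For $\Sigma=C$, Eq. (2) is Eq. (6) of Ref. [1], whose unknown is $Tg$. Writing $n_\Sigma(\lambda)=T\nu_\Sigma((\lambda,\infty))$, the prediction for $\mathbb E\hat n(\lambda)$ is $n_C(\lambda)$.

For bounded $C$ the prediction is correct to leading order [5,6]. Rates are known for sample *covariance* matrices. With independent entries the mean count is correct up to $O(1)$ eigenvalues [7], and weaker rates cover bounded population covariances [8]. Division by the sample variances is known to change the fluctuations of the large eigenvalues [9]. The closest work is that of Zhou and Yin [10], who prove a central limit theorem for fixed analytic functions of the spectrum, with $N$ proportional to $T$ and finitely many strong factors. They show that this division carries factor fluctuations into the low part of the spectrum, and their formulas involve the eigenvectors of $C$. We use the same mechanism at a cusp, a point where the density vanishes like a cube root. Cusps of Eq. (2) were studied in Ref. [11]. These works give neither a lower bound for all spectral rules nor a sharp error bound uniform in $C$.

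Our first example uses the simplest multifactor class of Ref. [1]. The variables are divided into groups, and each group follows its own factor with a common weight $\gamma$. A group of $j+1$ variables contributes the eigenvalue $1+j\gamma^2$ once and $1-\gamma^2$ with multiplicity $j$. Take $N=6k+3$ and consider two models.

| | group sizes | values of $\gamma^2$ |
|---|---|---|
| Model I | $4k+1,\ k+1,\ k+1$ | $1/3,\ 2/3,\ 2/3$ |
| Model II | $2k+1,\ 2k+1,\ 2k+1$ | $1/3,\ 1/3,\ 2/3$ |

Both have the eigenvalues $1+4k/3$, $1+2k/3$, $2/3$ and $1/3$, with multiplicities $1$, $2$, $4k$ and $2k$. We shall prove the following, where $Z$ is a standard Gaussian variable.

*Let $T=54k\to\infty$. For every bounded interval $I$, the mean number of eigenvalues of $\hat C$ in $\frac{32}{81}(1+I/\sqrt T)$ is*

$$\left(\frac{4\sqrt3}{9\pi}\int_I\mathbb E|x+\sigma Z|^{1/3}dx+o(1)\right)N^{1/3}, \tag{3}$$

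*with $\sigma^2=1/6$ in model I and $\sigma^2=1/4$ in model II. Eq. (2) predicts the same expression with $\sigma=0$.*

For $I=(-1,1]$ the integral is strictly increasing in $\sigma$, because $\int_{-1}^1|x+y|^{1/3}dx$ is strictly increasing in $|y|$. The two mean counts therefore differ by order $N^{1/3}$.

The example is extremal. For general $N$ and $T$ the relevant scale is

$$R=\left[N\left(1+\frac NT\right)\right]^{1/3}. \tag{4}$$

*There are absolute constants $c_0,\alpha_0,N_0>0$ with the following property. Whenever $N_0\le N\le T^2$, there are two $N\times N$ correlation matrices with the same eigenvalues, and a point $\lambda\ge\alpha_0N/T$, such that*

$$|\mathbb E\hat n_{\rm I}(\lambda)-\mathbb E\hat n_{\rm II}(\lambda)|\ge c_0R. \tag{5}$$

*Conversely, for each $\alpha>0$ there is a constant $c(\alpha)$ such that, for all $N\le T^2$, all correlation matrices $C$ and all $\lambda\ge\alpha N/T$,*

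$$|\mathbb E\hat n(\lambda)-n_C(\lambda)|\le c(\alpha)\,(R+\log T). \tag{6}$$

By (5), any rule that sees only $T$ and the eigenvalues of $C$ errs by at least $c_0R/2$ on some model. By (6), Eq. (2) attains this order when $N\ge(\log T)^3$. No condition on the number or strength of the factors is needed. At $N=T^2$ the unavoidable error is a fixed fraction of the at most $T$ nonzero sample eigenvalues.

The origin of the exponent is simple when $N$ and $T$ are comparable. Strong factors make the sample variances fluctuate together, which displaces the spectrum by order $T^{-1/2}$. The displacement is centered, so its first order effect averages out where the density is smooth. At a cusp it leaves $N(T^{-1/2})^{4/3}\asymp N^{1/3}$ eigenvalues. We prove (6) first, since its estimates also lead to (3) and (5).

Fix $\alpha$, $N\le T^2$ and $\lambda\ge\alpha N/T$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\alpha$. We may assume that $T$ exceeds a large constant, since both counts lie in $[0,T]$. Put

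$$\kappa=(1+N/T)^{1/2},\qquad \Lambda=RT^{-1/3}=(\kappa^2N/T)^{1/3},$$

and note that $\kappa^2\lesssim R$ and $\kappa\log T\lesssim R+\log T$. We move $\lambda$ to $1$ by defining

$$A=C/\lambda,\quad Y=X/\sqrt{T\lambda},\quad V=D^{-1/2}Y,\quad H=V^\top V,\quad \Sigma=D^{-1/2}AD^{-1/2}.$$

The rows $V_i$ have length $\lambda^{-1/2}$, so $\operatorname{tr}H\le T/\alpha$. The count $\hat n(\lambda)$ is the number of eigenvalues of $H$ above $1$. Let $G=(z-H)^{-1}$ and $\hat g=\operatorname{tr}G/T$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $\Delta=D-1$. The chi-square bound $\mathbb P(|\Delta_{ii}|>x)\le2e^{-Tx^2/8}$, valid for $0<x<1$, shows that the event $\Omega=\{\|\Delta\|\le1/2\}$ fails with probability at most $2T^2e^{-T/32}$. Together with the negative moments of the chi-square law, it also shows that $b=\max(1,\|D^{-1}\|)$ is bounded in $L^4$. We have $\operatorname{tr}\Sigma\le bT/\alpha$.

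We begin with the deterministic stability of Eq. (2). Let $m$ be the resolvent of any probability measure $\mu$ on $[0,\infty)$ with mean at most $2/\alpha$. For $1/4\le|z|\le2$ and $\eta=\operatorname{Im}z>0$, put

$$\rho=-\operatorname{Im}m=\eta\int\frac{d\mu}{|z-x|^2},\qquad y=-\operatorname{Im}(zm)=\eta\int\frac{x\,d\mu}{|z-x|^2}.$$

Then

$$|m|^2\le\rho/\eta,\qquad|m'|\le\rho/\eta,\qquad\rho\asymp\eta+y. \tag{7}$$

For the last relation, Jensen's inequality gives $\rho\gtrsim\eta$, the bound $x\le2+|z-x|$ gives $y\le2\rho+\sqrt{\eta\rho}$, and splitting the integral at $x=1/8$ gives $\rho\le64\eta+8y$.

Define the residual $r$ of $m$ by

$$u_i=\frac{ms_i}{1-ms_i},\qquad r=zm-1-\frac1T\sum u_i,\qquad\text{so that}\quad z=\Psi_\Sigma(m)+\frac rm. \tag{8}$$

Let $q=T^{-1}\sum|u_i|^2$ and $p=T^{-1}\sum s_i|1-ms_i|^{-2}$. The identities $\operatorname{Im}\Psi_\Sigma(m)=\rho(1-q)/|m|^2$ and $T^{-1}\sum\operatorname{Im}u_i=-\rho p$ give

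$$q\le1+|r||m|/\rho,\qquad p\lesssim1+|r|/\rho. \tag{9}$$

For the exact solution, at any $z$ in the upper half plane, the first identity gives $q<1$ and hence $|zg_\Sigma-1|\le\sqrt{N/T}$. In particular $\nu_\Sigma$ has no atom in $(0,\infty)$.

We claim that

$$\eta|m'|\lesssim\Lambda\xi^{1/3}+\kappa\xi,\qquad \xi=\eta+|r|+\eta|r'|. \tag{10}$$

This is an analogue, for approximate solutions, of Biane's cube root regularity of free convolution [12]. By (7) we may assume $\rho\ge L(\Lambda\xi^{1/3}+\kappa\xi)$ with $L$ a large constant. Then (8) and (9) give

$$|zm|\le1+|r|+\sqrt{qN/T}\le1+|m|/L+\kappa+\sqrt{\kappa|m|},$$

so $|m|\lesssim\kappa$. Moreover $|T^{-1}\sum\operatorname{Im}u_i|\ge y-|r|\gtrsim\rho$, so $T^{-1}\sum(\operatorname{Im}u_i)^2\gtrsim\rho^2T/N$. With $\beta=1-T^{-1}\sum u_i^2$ we obtain

$$\operatorname{Re}(\beta+r)\ge\frac2T\sum(\operatorname{Im}u_i)^2-\frac{2|r||m|}\rho\gtrsim\frac{\rho^2T}N,$$

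because $|r||m|/\rho\lesssim\kappa\xi/\rho\le L^{-3}\rho^2T/N$. Differentiation of (8) gives $m'(\beta+r)=m(r'-m)$. Therefore $\eta|m'|\lesssim\Lambda^3\xi/\rho^2\le\Lambda\xi^{1/3}$, which proves (10).

Now suppose $\operatorname{tr}\Sigma\le2T/\alpha$, so that (10) also applies to $g=g_\Sigma$, with $\xi=\eta$. Let $|z|=1$, and let $\bar r$ be the maximum of $|r|$ on the disc of radius $\eta/2$ about $z$. Then

$$\eta|m'-g'|\lesssim\Lambda\min(\bar r^{1/3},\bar r\eta^{-2/3})+\kappa\bar r. \tag{11}$$

If $\bar r\ge c\eta$, with $c$ a small constant, this follows by applying (10) to $m$ and $g$ separately, with Cauchy's estimate for $r'$. If $\bar r<c\eta$, then on the disc $p\lesssim1$ and

$$\tfrac12\le|1+r|\le|m|\left(2+\sqrt{p\operatorname{tr}\Sigma/T}\right).$$

Thus $|r/m|\lesssim\bar r$, and $|r/m|\le\eta/4$ for small $c$. Following Haagerup and Thorbjørnsen [13], we use uniqueness in (2) to conclude that $m(\zeta)=g(\zeta-r(\zeta)/m(\zeta))$ on the disc. By (10), $|m-g|\lesssim\bar r(\Lambda\eta^{-2/3}+\kappa)$ there, and Cauchy's estimate gives (11).

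On the left half of the unit circle we simply have $|m-g|\le|r|$. Indeed, subtracting the two equations gives

$$r=(g-m)\left(-z+\frac1T\sum\frac{s_i}{(1-ms_i)(1-gs_i)}\right).$$

If $-z=e^{-i\vartheta}$ with $0\le\vartheta\le\pi/2$, the arguments of $-m$ and $-g$ lie in $[0,\vartheta]$. Each summand then makes an angle at most $\pi/2$ with $-z$, so the bracket has modulus at least one.

Next we estimate the residual of the sample resolvent $m=\hat g$. The difficulty is that $\Sigma$ depends on the data and need not be bounded. Put

$$B=(1-\hat g\Sigma)^{-1},\quad \ell=T\eta\rho,\quad \chi=\frac\ell{1+\ell},\quad \omega=\rho\max\left(\|\Sigma B\|,\frac{\|B\|}{|\hat g|}\right).$$

Since $|1-\hat gs|\ge\max(\rho s,\rho/|\hat g|)$ for $s\ge0$, we have $\omega\le1$. We show that, for $1/4\le|z|\le2$,

$$\|\chi r\|_{L^2}\lesssim\frac{\|b\omega\|_{L^2}}{T\eta}\lesssim\frac1{T\eta}. \tag{12}$$

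We use the isometry for Gaussian integration by parts [14]. Let $Y$ be a centered Gaussian vector with covariance $\mathcal C$, and let $W(Y)$ be a complex vector field in the Gaussian Sobolev space, with Jacobian $W'$. Then $\delta=\langle Y,W\rangle-\operatorname{Tr}(\mathcal CW')$ satisfies

$$\mathbb E|\delta|^2=\mathbb E\langle\overline W,\mathcal CW\rangle+\mathbb E\operatorname{Tr}(\mathcal CW'\mathcal C\overline{W'}), \tag{13}$$

where the pairing is bilinear. The last trace is at most $\|\mathcal A\|_F^2$ for any $\mathcal A$ obtained from $\mathcal CW'$ by a real similarity.

Here $\mathcal C$ is left multiplication by $A/T$, and we choose

$$W=\chi\,(D-\hat gA)^{-1}YG=\chi D^{-1/2}BVG.$$

This field is smooth unless a row of $Y$ vanishes. Both $W$ and $W'$ are bounded by polynomials of fixed degree in $b$ and $\|Y\|_F$, so (13) applies for large $T$.

Vary $Y$ in the direction $D^{1/2}F$. Then $E=D^{-1}dD$ is diagonal with $E_{ii}=2\lambda\langle F_i,V_i\rangle$, and

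$$dH=F^\top V+V^\top F-V^\top EV=F_\perp^\top V+V^\top F_\perp,$$

where $F_\perp$ is obtained by projecting each row $F_i$ onto the orthogonal complement of $V_i$. The operator $\mathcal AF=T^{-1}\Sigma D^{1/2}dW$ is similar to $\mathcal CW'$. It equals $\chi(\mathcal A_1+\dots+\mathcal A_4)$, where

$$\begin{aligned}T\mathcal A_1F&=\Sigma BFG,& T\mathcal A_2F&=\Sigma BVG\,(dH)\,G,\\ T\mathcal A_3F&=-\Sigma BEBVG,\quad& T\mathcal A_4F&=\Sigma B(d\hat g\,\Sigma B+d\log\chi)VG.\end{aligned} \tag{14}$$

Write $a=(\rho/\eta)^{1/2}\gtrsim1$, $\tau=\omega/\eta$ and $P=VGV^\top$. By (7) and $\|P\|_F=\|zG-1\|_F$,

$$\begin{gathered}\|G\|_F+\|VG\|_F+\|P\|_F\lesssim a\sqrt T,\\ \|\Sigma B\|\le\tau a^{-2},\qquad\|\Sigma^{1/2}B\|\le\tau a^{-3/2},\qquad\|B\|\le\tau a^{-1}.\end{gathered} \tag{15}$$

Hence $\langle\overline W,\mathcal CW\rangle\le T^{-1}\|\Sigma^{1/2}BVG\|_F^2\lesssim\tau^2$.

To bound $\mathcal A_3$, note that the functionals $E_{ii}$ of $F$ are orthogonal and have norm $2\sqrt\lambda$. Also, column $i$ of $\Sigma B$ has length at most $\Sigma_{ii}^{1/2}\|\Sigma^{1/2}B\|$, and $\Sigma_{ii}\le b/\lambda$. To bound $\mathcal A_4$, note that the functional $d\hat g=2T^{-1}\operatorname{tr}(G^2V^\top F_\perp)$ has norm $\lesssim a/(\eta\sqrt T)$, and that $|d\log\chi|\le|d\hat g|/\rho$. We find

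$$\begin{aligned}\|\mathcal A_1\|_F&\le T^{-1}(\operatorname{tr}\Sigma)^{1/2}\|\Sigma^{1/2}B\|\,\|G\|_F\lesssim\tau\sqrt b,\\ \|\mathcal A_2\|_F&\le T^{-1}\|\Sigma B\|\left(\|VG\|_F^2+\|P\|_F\|G\|_F\right)\lesssim\tau,\\ \|\mathcal A_3\|_F&\le2T^{-1}\sqrt b\,\|\Sigma^{1/2}B\|\,\|BVG\|_F\lesssim\tau\sqrt{b/\ell},\\ \|\mathcal A_4\|_F&\lesssim T^{-1}\|\Sigma B\|\,\|VG\|_F\,a/(\rho\eta\sqrt T)\lesssim\tau/\ell.\end{aligned}$$

Thus $\|\mathcal A\|_F\lesssim b\tau$, and (13) gives $\|\delta\|_{L^2}\lesssim\|b\tau\|_{L^2}$.

It remains to identify $\delta$. We have $\langle Y,W\rangle=\chi\operatorname{tr}(BP)$. The operator $\mathcal A_1$ and the part of $\mathcal A_2$ coming from $V^\top F$ have total trace $\operatorname{tr}[(B-1)(1+P)]$, and

$$\operatorname{tr}(BP)-\operatorname{tr}[(B-1)(1+P)]=\operatorname{tr}P-\sum u_i=Tr.$$

The other two parts of $\mathcal A_2$ have traces

$$\frac1T\operatorname{tr}[(\Sigma BVG)^\top VG]\qquad\text{and}\qquad-\frac{2\lambda}T\sum_i(\Sigma BP)_{ii}P_{ii}.$$

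Since $|V_i|=\lambda^{-1/2}$, both are bounded by $2T^{-1}\|\Sigma BVG\|_F\|VG\|_F\lesssim\tau$. Similarly,

$$|\operatorname{Tr}\mathcal A_3|=\frac{2\lambda}T\Big|\sum_i(\Sigma B)_{ii}(BP)_{ii}\Big|\le\frac{2\sqrt b}T\|\Sigma^{1/2}B\|_F\|BVG\|_F\lesssim\tau\sqrt{bp}.$$

By (9) and Young's inequality, this trace is at most $T|r|/2+O(b\tau(1+1/\ell))$. Finally $\mathcal A_4$ has rank at most two, so its trace is $O(\tau/\ell)$. Altogether $T\chi|r|\le2|\delta|+O(b\tau)$, which proves (12).

We now combine the two estimates. Let $f=\hat g-g_\Sigma$. For $0<\phi\le\pi$ we claim that

$$\|1_\Omega f(e^{i\phi})\|_{L^2}\lesssim\Lambda\min\left\{(T\phi)^{-1/3},\,T^{-1}\phi^{-5/3}\right\}+\frac\kappa{T\phi}. \tag{16}$$

Consider first $\phi\ge\pi/2$, where $|f|\le|r|$. Since $\chi\gtrsim\eta^2$, (12) gives $\|r\|_{L^2}\lesssim1/(T\eta^3)$. Near $z=-1$ the function $r$ is analytic and $r(\bar z)=\overline{r(z)}$. Apply Cauchy's formula to $((z+1)^2-1/4)^3r(z)$ on the circle $|z+1|=1/2$, where the prefactor has modulus $|\eta|^3$. It follows that $\|r\|_{L^2}\lesssim1/T$ on the whole arc $\pi/2\le\phi\le\pi$.

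For $\phi<\pi/2$, Harnack's inequality shows that $\chi$ varies by a bounded factor within distance $3\eta/4$ of $z$. Cauchy's formula and (12) then give $\|\chi\bar r\|_{L^2}\lesssim1/(T\eta)$. If $\ell\ge1$ we use (11) with $\bar r\le2\chi\bar r$. If $\ell<1$ then $\eta\lesssim\rho<1/(T\eta)$. In that case (7) for $\hat g$ and (10) for $g_\Sigma$ give (11) with $1/(T\eta)$ in place of $\bar r$. Hence $\|1_\Omega\eta f'\|_{L^2}$ obeys the bound (16), and integration along the circle from $z=i$ proves the claim.

To pass to counts we use a form of Pleijel's inversion formula [15]. With $\Theta(\phi)=\operatorname{Re}[e^{i\phi}m(e^{i\phi})]$, $z_0=e^{i\phi_0}$ and $0<\phi_0\le1$, it reads

$$\pi\mu([0,1])=\int_{\phi_0}^\pi\Theta\,d\phi+\phi_0\Theta(\phi_0)+O(\phi_0|m(z_0)|). \tag{17}$$

To verify it, take a point mass at $x\ne1$. Then $2\Theta=1+(1-x^2)/|e^{i\phi}-x|^2$ and $\int_0^\pi\Theta=\pi1_{x<1}$. The error is $\int_0^{\phi_0}(\Theta-\Theta(\phi_0))$, whose modulus is at most $\pi x\phi_0^2/(2|z_0-x|^2)$. For $x=1$ the error is $\pi/2$ and obeys the same bound. Integration over $\mu$ gives $O(\phi_0y)$, as required.

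Taking $\phi_0=1/T$ in (17), and using (16) and $|g_\Sigma|\lesssim\kappa$, we obtain

$$\mathbb E|\hat n(\lambda)-n_\Sigma(1)|\lesssim\Lambda T^{1/3}+\kappa\log T\lesssim R+\log T. \tag{18}$$

The next step is the average over the sample variances. To finish the proof of (6) we must show that $|\mathbb En_\Sigma(1)-n_A(1)|\lesssim R$. For $0\le t\le1$ let $D_t=1+t\Delta$. Let $s_i$, $g_t$ and $\nu_t$ refer to the matrix $D_t^{-1/2}AD_t^{-1/2}$, and define

$$\mathcal F_t=T\int\log(z-x)\,d\nu_t(x)=T(zg_t-1-\log g_t)+\sum_i\log(1-g_ts_i). \tag{19}$$

The right side is stationary in $g_t$ by (2). The two sides therefore have the same derivative in $z$, and they agree at infinity. Since $q<1$, the implicit function theorem shows that $g_t$ is smooth in $t$. With

$$M_t=(D_t-g_tA)^{-1},\qquad j(t)=\operatorname{Im}\operatorname{tr}(\Delta M_t),$$

stationarity gives $\partial_t\operatorname{Im}\mathcal F_t=j(t)$. The matrix $M_0$ is deterministic, so $\mathbb Ej(0)=0$. We have to bound $j(t)-j(0)$.

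The symmetric matrix $U_t=g_tA^{1/2}M_tA^{1/2}$ is a function of $A^{1/2}D_t^{-1}A^{1/2}$, with eigenvalues $u_i=g_ts_i/(1-g_ts_i)$. Hence $\|U_t\|_F^2<T$ and $\operatorname{Im}U_t\le0$. On $\Omega$,

$$\begin{gathered}\|M_t\|_F\lesssim\kappa\sqrt T,\qquad|j(t)|\le2\|\Delta\|_F\|\operatorname{Im}U_t\|_F,\\ |g_t|\,\|A^{1/2}M_t\|_F^2\le2\sum|u_i||1+u_i|\lesssim\kappa T.\end{gathered} \tag{20}$$

The number $\beta_t=1-T^{-1}\operatorname{tr}(U_tU_0)$ satisfies

$$2T\operatorname{Re}\beta_t>\|U_t-\overline{U_0}\|_F^2\ge\|\operatorname{Im}U_t\|_F^2+\|\operatorname{Im}U_0\|_F^2. \tag{21}$$

Write (2) as $z=1/g_t+T^{-1}\operatorname{tr}(AM_t)$ and use $M_t-M_0=M_t((g_t-g_0)A-t\Delta)M_0$. By transposition, $J=\operatorname{tr}(\Delta M_tAM_0)$ also equals $\operatorname{tr}(AM_t\Delta M_0)$. We get the exact relations

$$g_t-g_0=-\frac{tg_tg_0J}{T\beta_t},\qquad\operatorname{tr}\Delta(M_t-M_0)=-t\operatorname{tr}(M_t\Delta M_0\Delta)-\frac{tg_tg_0J^2}{T\beta_t}. \tag{22}$$

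Let $\Xi=|g_0|\,\|A^{1/2}M_0\Delta\|_F^2$. By (20), $|g_tg_0J^2|\lesssim\kappa T\Xi$. Equations (20)–(22) now give two bounds, one useful for small $\beta_t$ and the other for large $\beta_t$:

$$\begin{aligned}|j(t)-j(0)|&\lesssim\min\left\{\|\Delta\|_F\sqrt{T|\beta_t|},\ \ \kappa\sqrt T\|\Delta M_0\Delta\|_F+\frac{\kappa\Xi}{|\beta_t|}\right\}\\&\le\kappa\sqrt T\|\Delta M_0\Delta\|_F+\left(T\|\Delta\|_F^2\,\kappa\Xi\right)^{1/3}.\end{aligned}$$

From $\mathbb E\Delta_{ii}^2=2/T$ and $\mathbb E\Delta_{ii}^4\lesssim T^{-2}$ we have

$$\mathbb E\|\Delta M_0\Delta\|_F^2\lesssim\kappa^2/T,\qquad T\,\mathbb E\|\Delta\|_F^2=2N,\qquad\mathbb E\Xi\lesssim\kappa.$$

By Hölder's inequality, $\mathbb E1_\Omega|j(t)-j(0)|\lesssim\kappa^2+(N\kappa^2)^{1/3}\lesssim R$. The complement of $\Omega$ contributes $O(1)$ to $\mathbb E[\operatorname{Im}(\mathcal F_1-\mathcal F_0)-j(0)]$, because $0\le\operatorname{Im}\mathcal F_t\le\pi T$ and $\mathbb Ej(0)^2\lesssim N\kappa^2$. So $|\mathbb E\operatorname{Im}(\mathcal F_1-\mathcal F_0)|\lesssim R$ uniformly in $z$. As $z\to1$, $\operatorname{Im}\mathcal F_t$ tends to $\pi T\nu_t((1,\infty))$. Dominated convergence and (18) complete the proof of (6).

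We record one more consequence, for $|z|\asymp1$. We have $\operatorname{tr}U_t=T(zg_t-1)$ and $\operatorname{Im}(zg_t)\le0$. The first inequality in (21) therefore gives $|\beta_1|\gtrsim|g_1-g_0|^2T/N$. By (22),

$$\mathbb E1_\Omega|g_\Sigma-g_A|^3\lesssim\frac{N\kappa}{T^2}\,\mathbb E\sqrt{\kappa T\Xi}\lesssim\left(R/\sqrt T\right)^3. \tag{23}$$

We turn to the mean density near a cusp. Consider a sequence of models with $N\to\infty$ and $N/T^2\to0$, together with numbers $g_c>0$ and $\lambda_c\gtrsim N/T$. Put

$$U=g_cC(1-g_cC)^{-1},\quad S_j=\frac1T\operatorname{tr}U^j,\quad\theta=\lambda_cg_c,\quad v=(1+T/N)^{1/2}.$$

We assume the cusp conditions

$$\begin{gathered}S_1=\theta-1+O(1/T),\qquad S_2=1+O(1/T),\qquad S_3=-1+O(1/T),\\ S_4-1\asymp v^2,\qquad\|U\|\lesssim v,\qquad\theta\asymp\kappa.\end{gathered} \tag{24}$$

The matrix $U(1+U)=g_cC(1-g_cC)^{-2}$ is positive semidefinite. Hence the weights $p_i=[U(1+U)]_{ii}/(T\theta)$ are nonnegative, and their sum tends to one. Assume also that

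$$2\sum_{i,j}p_ip_jC_{ij}^2\to\sigma^2. \tag{25}$$

Conditions (24) involve only the eigenvalues of $C$, whereas (25) involves its eigenvectors.

*Under these assumptions, for every bounded interval $I$, the mean number of eigenvalues of $\hat C$ in $\lambda_c(1+I/\sqrt T)$ is*

$$\left(\frac{\sqrt3}{2\pi}\int_I\mathbb E|x+\sigma Z|^{1/3}dx+o(1)\right)R_c,\qquad R_c=\left(\frac{T\theta^4}{S_4-1}\right)^{1/3}\asymp R. \tag{26}$$

To prove this, rescale with $\lambda=\lambda_c$ and take $z=1+w/\sqrt T$, with $w$ fixed in the upper half plane. Constants may now depend on $w$ and on those in (24). We write $O_P$ and $o_P$ for bounds in probability. Let $\psi(w)$ be the unique cube root of $w$ in the lower half plane, and let $h_0=R_c/(\theta\sqrt T)$. Note that $(vh_0)^3\asymp(N+T)/(T\sqrt N)\to0$. We have

$$\theta\,\Psi_A(\theta(1+h))=\frac1{1+h}+\frac1T\operatorname{tr}\frac U{1-hU}=\sum_{j\ge0}\left((-1)^j+S_{j+1}\right)h^j,$$

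and $|S_{j+1}|\le S_2\|U\|^{j-1}$ for $j\ge1$. By (24), uniformly for bounded $h/h_0$,

$$\sqrt T\left[\Psi_A(\theta(1+h))-1\right]=(h/h_0)^3+o(1). \tag{27}$$

Hurwitz's theorem and uniqueness in (2) give $g_A(z)/\theta-1=h_0(\psi(w)+o(1))$.

From now on let $h=\hat g(z)/\theta-1$. Apply (16), with $|z|\lambda_c$ in place of $\lambda$, and (23). Off $\Omega$ use $|\hat g|\le1/\eta$. We obtain $\|\hat g-g_A\|_{L^2}\lesssim R/\sqrt T$, so $h/h_0$ is bounded in $L^2$.

In particular $vh=o_P(1)$, and $M=(1-\hat gA)^{-1}=(1+U)(1-hU)^{-1}$ has norm $O_P(v)$. We have $\|\Delta\|=O_P(\sqrt{\log N/T})$ and $v^2/T=1/T+1/N$, so $v\|\Delta\|=o_P(1)$. Hence $M_D=(D-\hat gA)^{-1}$ and $B=D^{1/2}M_DD^{1/2}$ also have norm $O_P(v)$. Since $\rho\le\theta|h|$ and $\Sigma B=(B-1)/\hat g$, it follows that $\omega=o_P(1)$, and therefore $\|b\omega\|_{L^2}\to0$. At our point $z$ we have $\chi\gtrsim1$. Thus (12) yields $r=o_P(T^{-1/2})$, that is,

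$$z=\Psi_\Sigma(\hat g)+o_P(T^{-1/2}).$$

Next, the resolvent identity gives

$$\Psi_\Sigma(\hat g)-\Psi_A(\hat g)=-\frac1T\operatorname{tr}(AM^2\Delta)+\frac1T\operatorname{tr}(AM^2\Delta M_D\Delta).$$

The matrix $AM^2=\theta^{-1}U(1+U)(1-hU)^{-2}$ has trace norm $O_P(T)$. The second term is therefore $O_P(v\log N/T)=o_P(T^{-1/2})$. The first term equals $-\sum_{j\ge0}(j+1)h^j\xi_j$, where

$$\xi_j=\frac1{T\theta}\operatorname{tr}\left[U^{j+1}(1+U)\Delta\right],\qquad\mathbb E|\xi_j|\lesssim\frac{\|U\|^j}{\sqrt T}.$$

Since $h\|U\|=o_P(1)$, the terms with $j\ge1$ sum to $o_P(T^{-1/2})$. Combining these estimates with (27),

$$(h/h_0)^3=w+\sqrt T\sum_ip_i\Delta_{ii}+o_P(1).$$

The middle term is a normalized sum of the $T$ independent variables $\sum_ip_i(x_i(t)^2-1)$. These have bounded fourth moments, and their variance is the left side of (25). By the central limit theorem and $\operatorname{Im}h<0$, the ratio $h/h_0$ converges in law to $\psi(w+\sigma Z)$. Its mean converges too, by the $L^2$ bound.

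Consider the mean counting measure of the points $\sqrt T(x-1)$, with $x$ an eigenvalue of $H$, divided by $R_c$. The imaginary part of its resolvent at $w$ is exactly $\mathbb E\operatorname{Im}h/h_0$. The limit $\mathbb E\operatorname{Im}\psi(w+\sigma Z)$ has continuous boundary values $-\frac{\sqrt3}2\mathbb E|x+\sigma Z|^{1/3}$. Pointwise convergence of positive harmonic functions implies vague convergence of their representing measures, and (26) follows. The same argument applied to $g_A$ shows that Eq. (2) predicts (26) with $\sigma=0$.

We can now return to models I and II. For $T=54k$ take $g_c=9/4$ and $\lambda_c=32/81$, so that $\theta=8/9$. The eigenvalues $1/3$ and $2/3$ of $C$ give the eigenvalues $3$ and $-3$ of $U$. The three large eigenvalues give values tending to $-1$. Up to $O(1/T)$,

$$S_1=-1/9,\qquad S_2=1,\qquad S_3=-1,\qquad S_4=9.$$

Hence (24) holds and $R_c\sim\frac89N^{1/3}$.

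The weights $p_i$ are constant within each group. Let $\pi_1$ and $\pi_2$ be the limiting total weights of the variables with $\gamma^2=1/3$ and $\gamma^2=2/3$. These are the same in the two models. A group contributes to (25) twice the square of its total weight times $\gamma^4$, so

$$\sigma_{\rm I}^2=\frac{2\pi_1^2+4\pi_2^2}9,\qquad\sigma_{\rm II}^2=\frac{\pi_1^2+8\pi_2^2}9. \tag{28}$$

Here $\pi_1=4k\cdot6/(48k)=1/2$ and $\pi_2=2k\cdot12/(48k)=1/2$. The variances are $1/6$ and $1/4$, which proves (3).

The last construction covers general $N$ and $T$. We add to both models the same independent block, chosen to create a cusp. Suppose first that $N\to\infty$ and $N/T^2\to0$. Take models I and II with $k=\lfloor N/L\rfloor$, where $L$ is a large absolute constant. For $x>0$ put $g_c=3x/(2+2x)$. The eigenvalues $2/3$ and $1/3$ of $C$ then give the eigenvalues $x$ and $x/(2+x)$ of $U$. Define

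$$P_j=\frac kT\left[4x^j+2\left(\frac x{2+x}\right)^j\right],\qquad u_*=\frac{1+P_3}{1-P_2},\qquad n=\frac{T(1-P_2)^3}{(1+P_3)^2}.$$

Let $x$ range over the interval where $1/4\le P_2\le1/2$. There, with absolute constants,

$$x\asymp\sqrt{T/k},\qquad P_3\asymp x,\qquad 4/3\le u_*\asymp1+x,\qquad n\asymp\min(k,T).$$

Across the interval $n$ changes continuously by a factor at least $27/8$, so we can choose $x$ to make it an integer. Put $s_*=u_*/[g_c(u_*-1)]$. Then $ns_*\lesssim T/x^2\lesssim k$.

The common block has size $N-6k-3$. Its eigenvalues are $s_*$ with multiplicity $n$, the single value $N-6k-3-ns_*$, and zeros. For large $L$ there is room for them, and the single value is at least $N/2$. Such a correlation matrix exists, because any list of nonnegative numbers with mean one is the spectrum of a correlation matrix [16].

The eigenvalue $s_*$ gives the eigenvalue $-u_*$ of $U$. The four large eigenvalues give values tending to $-1$, since $kg_c\to\infty$. By construction

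$$P_2+nu_*^2/T=1,\qquad P_3-nu_*^3/T=-1.$$

So $S_2$ and $S_3$ satisfy (24), and $\|U\|\lesssim v$. Set $\theta=S_1+S_2$ and $\lambda_c=\theta/g_c$. We have

$$\theta=\frac1T\operatorname{tr}U(1+U),\qquad S_4-1=\frac1T\operatorname{tr}U^2(1+U)^2+O(1/T).$$

Keeping only the $4k$ eigenvalues equal to $x$ gives $\theta\gtrsim\kappa$ and $S_4-1\gtrsim v^2$. The reverse bounds follow from $S_1^2\le S_2N/T$ and $S_4\le S_2\|U\|^2$. Finally $\lambda_c\asymp\kappa(1+1/x)\asymp\kappa^2\ge N/T$. Thus both enlarged models satisfy (24), with the same $\lambda_c$ and $R_c$.

Pass to a subsequence along which the total weights and the sums (25) converge. The common block adds the same amount to both variances in (28). Now $\pi_1=\lim4kx(1+x)/(T\theta)$ is positive, and $x/(2+x)\le x/2$ gives $\pi_2\le\pi_1/4$. Therefore

$$\sigma_{\rm I}^2-\sigma_{\rm II}^2=\frac{\pi_1^2-4\pi_2^2}9>0.$$

By (26) with $I=(-1,1]$, the mean counts differ by order $R$ at one of the points $\lambda_c(1\pm T^{-1/2})$. Every sequence with $N\to\infty$ and $N/T^2\to0$ has such a subsequence. Arguing by contradiction, there is an absolute $\varepsilon>0$ such that (5) holds whenever $1/\varepsilon\le N\le\varepsilon T^2$.

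For $\varepsilon T^2<N\le T^2$, use the pair with $\lfloor\varepsilon T^2\rfloor$ variables and fill the remaining places with copies of one independent variable. This adds a rank one matrix to $H$ and changes each count by at most one. Since $R\asymp T$ in this range, (5) is proved in all cases.

To conclude, for Gaussian data and in the range of $N$, $T$ and $\lambda$ stated above: (i) the eigenvalues of a model determine its mean dressed count only up to order $[N(1+N/T)]^{1/3}$; (ii) the dressing equation of Ref. [1] already reaches this accuracy, for every correlation matrix; (iii) three factors with weights $\gamma^2=1/3$ and $2/3$ realize the obstruction when $T\simeq9N$. For other proportions our examples contain an additional singular block, and we have not proved the upper bound for $\lambda$ small compared with $N/T$. A prediction with a smaller worst case order must use information beyond the spectrum, such as the composition of the groups, which enters at a cusp through Eq. (25).

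---

[1] F. Lillo and R. N. Mantegna, arXiv:cond-mat/0305546 (2003).

[2] V. A. Marchenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967).

[3] J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995).

[4] A. M. Sengupta and P. P. Mitra, Phys. Rev. E **60**, 3389 (1999).

[5] N. El Karoui, Ann. Appl. Probab. **19**, 2362 (2009).

[6] J. Heiny, arXiv:2201.00916 (2022).

[7] F. Götze and A. N. Tikhomirov, arXiv:1412.6284 (2014).

[8] Z. D. Bai, J. Hu and W. Zhou, Stochastic Process. Appl. **122**, 68 (2012); C. Chouard, arXiv:2211.13044 (2022).

[9] D. Morales-Jimenez, I. M. Johnstone, M. R. McKay and J. Yang, arXiv:1810.10214 (2018).

[10] T. Zhou and Y. Yin, arXiv:2610.30082 (2026).

[11] W. Hachem, A. Hardy and J. Najim, arXiv:1507.06013 (2015).

[12] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

[13] U. Haagerup and S. Thorbjørnsen, Ann. of Math. **162**, 711 (2005).

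[14] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006), Sec. 1.3.

[15] Å. Pleijel, Israel J. Math. **1**, 166 (1963).

[16] A. Horn, Amer. J. Math. **76**, 620 (1954).
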